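# Exact Convergence Rates of Monte Carlo Tree Search for Non-Deterministic State Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

On trees of fixed depth, Monte Carlo Tree Search (MCTS) with a polynomial exploration bonus converges at rate $n^{-1/2}$, whether or not transitions are random. In practice, the tree grows with the number $n$ of simulations. We determine the regret of this growing search, up to constant factors, on every discounted Markov decision process with bounded branching and an action gap along optimal play. On a finite process, the standard bonus has error $n^{-\min\{\theta,1/2\}+o(1)}$, where $\theta$ is set by the discount factor and the Rényi entropy of optimal play. This exponent is minimax optimal among all planners that simulate episodes from the root. The regret concentrates polynomially, to every order, around its mean and obeys a central limit theorem. We also show that MCTS can lock on to one of several equivalent optimal actions. For FrozenLake the exponent is about $0.037$, close to the slope in the experiment of Cömer et al. (2025).

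## 1 Introduction

MCTS (Coulom 2006; Kocsis and Szepesvári 2006) is the standard method for planning with a simulator. Shah, Xie and Xu (2020) proved that a polynomial exploration bonus gives convergence at rate $n^{-1/2}$ under deterministic transitions. Dam, Maillard and Kaufmann (2024) and Cömer, Blüml, Derstroff and Kersting (2025) obtained the same rate under random transitions. These results suggest that chance only affects the constants.

The FrozenLake experiment of Cömer et al. looks different. Between $2^{10}$ and $2^{20}$ simulations, the spread of their estimate across seeds shrinks by a factor of about 40. Its error only moves from $0.325$ to $0.269$. The runs agree ever more closely on a value that is far from correct. What law does this error follow, and could a better search avoid it?

The theorems above cannot answer these questions, because they fix the depth and then let $n$ grow. When the horizon is long, the budget determines the depth. We therefore analyze MCTS as it is usually run: each simulation adds one node, there is no depth limit, and every node uses the same bonus with an arbitrary constant.

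Our contributions are:

- a two-sided formula for the regret, with concentration and a normal limit (Theorem 1);
- the exact convergence exponent on finite problems (Theorem 2);
- a matching lower bound for every planner that simulates from the root (Theorem 3);
- two regimes for equivalent optimal actions, one of which covers FrozenLake (Theorem 4).

After the preliminaries we state these results and sketch the main proof. We then discuss practical implications and related work. Full proofs are in the appendix.

## 2 Preliminaries

### 2.1 Markov Decision Processes (MDPs)

The state space is countable, and some states may be terminal. A non-terminal state has at most $K$ actions. Action $i$ in state $s$ produces a random reward in $[0,1]$ and one of at most $K$ successors, with probabilities $p(s'\mid s,i)$. The discount factor is $\gamma\in(0,1)$, and $L=1/(1-\gamma)$.

We write $V^*$ and $Q^*$ for the optimal values and $\Delta(s,i)=V^*(s)-Q^*(s,i)$ for the gaps. Terminal states have value zero. The initial state $s_0$ is non-terminal.

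### 2.2 Monte Carlo Tree Search (MCTS)

**Upper Confidence Bound.** Suppose a node has made $t$ selections, $T_i(t)$ of them of action $i$. Let $\bar X_{i,k}$ be the average of the first $k$ returns of that action. The next selection maximizes the index

$$\bar X_{i,T_i(t)}+B_{t,T_i(t)},\qquad B_{t,k}=c\,t^ak^{-b},\quad B_{t,0}=\infty,$$

with ties broken at random. The constants $c>0$ and $0<a<b$ are arbitrary. Put

$$\rho=a/b,\qquad \eta=\max\{\rho,1/2\}.$$

The *standard bonus*, used by Shah et al. and Cömer et al., has $a=1/4$ and $b=1/2$.

**Application to Growing Trees.** A node $w$ is a history of states and actions. It has depth $|w|$ and last state $s_w$. Each visit to $w$ returns a number in $[0,L]$:

- A terminal node returns $0$.
- On its first visit, a non-terminal node returns an independent evaluation of $s_w$. Its law depends only on $s_w$, and its mean is $V_0(s_w)\le V^*(s_w)$.
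- On later visits, the node selects an action, samples a reward and a successor, and visits the corresponding child. It returns the reward plus $\gamma$ times the child's return.

The evaluation may be a rollout of any fixed policy, or even the exact value $V^*$. A *simulation* is a visit to the root.

### 2.3 Regret and Regret Concentration

Let $\bar X_n$ be the average return of the first $n$ simulations. The expected regret is

$$R_n=n\big(V^*(s_0)-\mathbb E\bar X_n\big),$$

so $R_n/n$ is the size of the bias. At fixed depth, with $\rho\ge1/2$ and suitably tuned constants, Cömer et al. bound the probability that $n\bar X_n$ deviates from $n$ times its limit by $n^\rho z$. Their bound has the form $\beta z^{-\xi}$.

## 3 Theoretical Analysis

**The Optimal Tree.** Let $\mathcal S^*$ be the set of non-terminal states reachable from $s_0$ by optimal actions. Let $\mathcal W$ be the set of non-terminal nodes reachable in this way. For $w\in\mathcal W$, let $P_w$ be the product of the transition probabilities along $w$.

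**Assumptions.**

1. (**Gap**) Every state of $\mathcal S^*$ has a suboptimal action, and all suboptimal actions at these states have gap at least $\Delta_{\min}>0$.
2. (**Uniqueness**) Every state of $\mathcal S^*$ has exactly one optimal action $i^*$.

In a finite MDP with at least two actions per non-terminal state, both hold for almost every choice of mean rewards. The algorithm does not know $\Delta_{\min}$. Define

$$\Phi(n)=\sum_{w\in\mathcal W}\gamma^{|w|}\,\psi(nP_w),\qquad \psi(x)=\min\{x,x^\rho\}.$$

Since $\sum_w\gamma^{|w|}P_w\le L$, dominated convergence gives $\Phi(n)=o(n)$.

**Theorem 1.** *Under Assumptions 1 and 2, MCTS has the following properties.*

1. *(Convergence) For all $n>K$,*
$$C^{-1}\Phi(n)\le R_n\le C\,\Phi(n).$$
2. *(Concentration) For every $\xi>0$ there is a $\beta$ such that, for all $n,z\ge1$,*
$$\mathbb P\big(|n\bar X_n-n\mathbb E\bar X_n|\ge n^\eta z\big)\le \beta z^{-\xi}.$$
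3. *(Normal limit) If $\rho\le1/2$, then*
$$\sqrt n\,(\bar X_n-\mathbb E\bar X_n)\Rightarrow\mathcal N(0,\operatorname{Var}Y),$$
*where $Y$ is the discounted return of the optimal policy.*

*The constant $C$ depends only on $K,\gamma,\Delta_{\min},a,b,c$. The constant $\beta$ depends only on these and $\xi$.*

Now let the MDP be finite. Define a matrix indexed by $\mathcal S^*$ by

$$A(z)_{ss'}=\gamma\,p(s'\mid s,i^*)^z,$$

where zero probabilities give zero entries. Writing $\operatorname{spr}$ for the spectral radius, put

$$\sigma=\inf\{z\in[0,1]:\operatorname{spr}A(z)<1\},\qquad \theta=1-\sigma. \tag{1}$$

We have $\theta>0$ because $\operatorname{spr}A(1)\le\gamma$.

**Theorem 2.** *For a finite MDP satisfying Assumptions 1 and 2,*

$$V^*(s_0)-\mathbb E\bar X_n=n^{-\min\{\theta,\,1-\rho\}+o(1)}.$$

*If $A(1)$ is irreducible, then more precisely*

$$V^*(s_0)-\mathbb E\bar X_n\asymp\begin{cases}n^{-\theta},&\theta<1-\rho,\\ n^{-\theta}\log n,&\theta=1-\rho,\\ n^{-(1-\rho)},&\theta>1-\rho.\end{cases}$$

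*If $\theta<1-\eta$, then $(V^*(s_0)-\bar X_n)/(V^*(s_0)-\mathbb E\bar X_n)\to1$ almost surely.*

Deterministic transitions give $\theta=1$, so the fixed-depth rate survives. If each optimal action has $m\ge2$ equally likely successors, all non-terminal, then

$$\theta=\min\Big\{1,\frac{\log(1/\gamma)}{\log m}\Big\}.$$

More generally, consider an irreducible optimal chain without termination. Its Rényi entropy rate of order $z$ is $H_z=\log\operatorname{spr}(A(z)/\gamma)/(1-z)$. Whenever $\theta<1$, equation (1) reads

$$\theta\,H_{1-\theta}=\log(1/\gamma).$$

When $\theta<1-\eta$, the realized regret divided by $n^\eta$ tends to infinity almost surely. The concentration bound of Cömer et al. therefore cannot extend to growing trees as stated. By Theorem 1, it does extend once it is centered at the mean.

A different backup or selection rule cannot improve the exponent. An *episodic planner* is any algorithm that runs $n$ episodes from the root, chooses its actions adaptively, and outputs an estimate $\hat V$. MCTS with rollouts is one example.

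**Theorem 3.** *Fix a finite MDP satisfying Assumptions 1 and 2, with optimal tree $(\mathcal W,P)$ and exponent $\theta$. Let $\mathcal C$ consist of all countable MDPs with the same $K$ and $\gamma$ that satisfy both assumptions with $\Delta_{\min}=1/4$ and whose optimal tree is isomorphic to $(\mathcal W,P)$. Then*

$$\inf_{\text{episodic planners}}\ \sup_{\mathcal C}\ \mathbb E|\hat V-V^*(s_0)|=n^{-\min\{\theta,\,1/2\}+o(1)}.$$

*MCTS with any $c>0$ and $\rho\le1/2$ attains this rate without knowing $(\mathcal W,P)$.*

Finally, we relax Assumption 2. Call the optimal actions at $s$ *twins* if they all have the same transition probabilities to non-terminal states. Let $m_s$ be their number. The matrix $A(z)$ and the exponent $\theta$ remain well defined. Define $\theta'\le\theta$ by using $\operatorname{diag}(m_s^{1-z})A(z)$ in (1). This is the exponent of play that chooses uniformly among twins.

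**Theorem 4.** *Consider a finite MDP satisfying Assumption 1. Suppose that the optimal actions at each state of $\mathcal S^*$ are twins and that $A(1)$ is irreducible. Then*

$$n^{-\min\{\theta,1-\rho\}-o(1)}\le V^*(s_0)-\mathbb E\bar X_n\le n^{-\min\{\theta',1-\rho\}+o(1)}.$$

1. *(Splitting) Suppose $b-a<\min\{\theta',1-\eta\}$. Almost surely, each node of $\mathcal W$ selects its twins with equal limiting frequencies. The upper bound has the exact exponent.*
2. *(Commitment) Suppose $\theta<1-\eta$ and $a\theta<(b-\theta)\theta'$. Almost surely, each node of $\mathcal W$ selects one of its twins with limiting frequency one. The lower bound has the exact exponent.*

Commitment occurs because a twin with more visits has a deeper subtree, hence a higher average, and so attracts still more visits.

## 4 Proof Sketch of Theorem 1

**Key Idea.** We compare the whole search with $n$ independent trajectories of the optimal policy. This replaces the layer-by-layer propagation of tail bounds, whose constants deteriorate with depth.

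**Step 1: Selection Phase.** To reject a suboptimal action, a node only needs accuracy of order $\Delta_{\min}$. Discounting reduces this to finitely many layers. It follows that a node of $\mathcal W$ with $k$ visits leaves optimal play about $k^\rho$ times, with uniform moment bounds.

**Step 2: Transition Phase.** About $nP_w$ optimal trajectories reach $w$, and leaving optimal play there costs about $\gamma^{|w|}$. This gives $R_n\le C\Phi(n)$. For the reverse inequality, a simulation that fails to reach $w$ must have left earlier, at a larger discounted cost.

**Step 3: Combining Results.** The cumulative loss is a discounted sum over layers, and each layer is a sum of independent terms. This gives concentration. For $\rho\le1/2$, its fluctuations are $o(\sqrt n)$, so only the noise of the optimal trajectories remains in the limit.

## 5 Practical Implications

**FrozenLake.** On the slippery $4\times4$ map with $\gamma=0.99$, one state has two twins and all other optimal actions are unique. Appendix G gives $\theta\approx0.0372$ and $\theta'\approx0.0369$. The standard bonus lies in the commitment regime, so the error is $n^{-\theta+o(1)}$. At this rate, halving the error takes about $10^8$ times as many simulations.

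Over its last doubling, the regret curve of Cömer et al. falls from $0.2757$ to $0.2689$. This is a log-log slope of $-0.036$. The comparison is only illustrative, since our exponent is asymptotic and their implementation may differ from our model.

**Leaf Evaluation.** None of our exponents depends on $V_0$. Even exact leaf values do not improve them, because every new node goes on to try its bad actions.

**Decisions.** The bias makes MCTS prefer a sure payoff to a better action with a random continuation.

**Corollary 5.** *In Theorem 2, let $A(1)$ be irreducible and $\theta<1-\eta$. Add a new root with two actions. The risky action moves to $s_0$ without reward. The safe action always returns $\gamma V^*(s_0)-\varepsilon$. Put*

$$n_\varepsilon=\varepsilon^{-\max\{1,\,(b-\theta)/a\}/\theta}.$$

*Let $\varepsilon\to0$ and $n\to\infty$. The probability that the risky action has the higher average tends to $0$ if $n/n_\varepsilon\to0$, and to $1$ if $n/n_\varepsilon\to\infty$.*

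For the standard bonus and $\theta<1/4$, the required budget is $\varepsilon^{4-2/\theta}$.

## 6 Related Work

Polynomial bonuses were studied by Auger, Couëtoux and Teytaud (2013), Shah et al. (2020), Dam et al. (2024) and Cömer et al. (2025), with rates proved at fixed depth. Our index comparisons in Lemmas 1–3 follow this line of work. Tran et al. (2026) treat graph search with a horizon that depends on the budget, under conditions that they leave to be verified. They also use the sufficient condition $\gamma(KM)^x<1-x$ on an exponent $x$, where $M$ bounds the number of successors. It is a worst-case relative of (1).

Buşoniu and Munos (2012) bound optimistic planning with a known model in terms of path probabilities and discounting. Jonsson et al. (2020) give gap-dependent upper bounds for an episodic planner. Grill, Valko and Munos (2016) obtain an upper bound involving $\log M/\log(1/\gamma)$ and, under a uniform gap, a sample complexity of order $\varepsilon^{-2}$ up to logarithms. Their algorithm restarts the simulator at inner nodes. Theorem 3 shows that this rate is impossible from root episodes alone when $\theta<1/2$.

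Matrices of powers of transition probabilities and the associated change of measure come from the analysis of digital trees (Jacquet, Szpankowski and Tang 2001; Janson 2012). Theorem 3 uses the moment-matching method (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011).

For stationary bandits, Kalvit and Zeevi (2021) show that UCB divides its samples evenly between tied arms, and Fan and Glynn (2022) prove central limit theorems for regret. Mern and Kochenderfer (2021) derive error bounds for tree search that assume a central limit theorem. To our knowledge, neither the exact rate nor the limit law was known for MCTS on a growing tree.

## 7 Discussion and Conclusion

Random transitions can change the convergence exponent of MCTS. When optimal play has high entropy relative to the discount, the bias dominates the fluctuations, so agreement between runs says little about accuracy. A better minimax exponent requires further resources, such as restarts inside the tree or information shared between nodes.

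The results have three limitations. First, the constants may be very large, as the examples of Orseau and Munos (2024) suggest. Second, Theorem 4 gives only bounds outside its two regimes, and it does not cover ties between actions with different transition probabilities. Third, a partially observed problem can be treated as an MDP on histories, but it need not have a uniform gap. The exact rate without such a gap remains open.

## Appendix A: List of Symbols

| Symbol | Meaning |
|---|---|
| $\mathcal W,\ P_w$ | optimal tree and its path probabilities |
| $N_w$ | visits to $w$ during $n$ simulations |
| $D_w(k)$ | exits from optimal play at $w$ during its first $k$ visits |
| $G_w(k)$ | total loss of the first $k$ visits to $w$ |
| $\rho,\ \eta$ | $a/b$ and $\max\{\rho,1/2\}$ |
| $\sigma,\ \theta$ | the exponents in (1) |

## Appendix B: Proof of Theorem 1

Give every node its own independent supply of evaluations, action outcomes and tie-breaking variables. The successive returns of a node or action are then defined for arbitrarily many visits. Their law depends only on the state and action, and disjoint subtrees are independent.

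Events indexed by $n$ hold *with overwhelming probability* (w.o.p.) if, for every $q$, they fail with probability at most $C_qn^{-q}$, uniformly over the states concerned. By a union bound, a w.o.p. statement about a count $k$ holds w.o.p. in $n$ simultaneously for all $k\ge n^\epsilon$ and at polynomially many nodes. We may therefore apply it at random counts.

In this appendix, constants in inequalities depend only on $K,\gamma,\Delta_{\min},a,b,c$ and on the accuracy or moment order in use.

### B.1 A Single Node

**Lemma 1.** *There is a $c_1>0$ such that $T_i(t)\ge c_1t^\rho$ for every action $i$ and all $t\ge K$.*

*Proof.* Each action has been selected by time $K$, so it suffices to consider large $t$. Let $j$ be the most selected action, and let $\tau$ be the time just before its last selection. Then $\tau\ge T_j(\tau)\ge t/(2K)$. Comparing indices gives

$$B_{\tau,T_i(\tau)}\le L+ct^a\big(t/(2K)\big)^{-b}\le L+1.$$

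Hence $T_i(t)\ge(c/(L+1))^{1/b}(t/(2K))^\rho$. ∎

**Lemma 2.** *Fix $\epsilon>0$. At a node with any non-terminal state $s$, w.o.p.,*

$$|\bar X_n-V^*(s)|\le\epsilon\quad\text{and}\quad|\bar X_{i,n}-Q^*(s,i)|\le\epsilon\ \text{ for all } i.$$

*Proof.* Call $u\ge0$ *valid* if, for every $\epsilon>0$, we have $|\bar X_n-V^*(s)|\le u+\epsilon$ w.o.p., uniformly in $s$. The number $L$ is valid. Suppose that $u$ is valid.

Consider the first $k$ uses of action $i$. By Hoeffding's inequality, the average reward and the successor frequencies are w.o.p. within any fixed distance of their means. Children with at least $\sqrt k$ visits have averages within $u+\epsilon$ of their values, w.o.p. The other children contribute an error of at most $KL/\sqrt k$. Thus, for every $\epsilon>0$, w.o.p. in $k$,

$$|\bar X_{i,k}-Q^*(s,i)|\le\gamma u+\epsilon. \tag{2}$$

Now visit the node $n$ times. W.o.p., (2) holds for all $i$ and all $k\ge n^{\rho/2}$. The first visit and the actions with $T_i\le\epsilon n$ contribute at most $(K\epsilon+1/n)L$ to the error of $\bar X_n$.

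Every other action has average at most $V^*(s)+\gamma u+\epsilon$. Compare it with an optimal action just before its last selection. For large $n$, Lemma 1 shows that the optimal action then had at least $n^{\rho/2}$ selections. Consequently

$$\bar X_{i,T_i-1}\ge V^*(s)-\gamma u-\epsilon-cn^a(\epsilon n-1)^{-b}.$$

The last term tends to zero, and the final return changes the average by at most $L/T_i$. So $\gamma u$ is valid.

It follows that $\gamma^dL$ is valid for every $d$, and hence that $0$ is valid. Equation (2) with $u=0$ gives the second claim. ∎

A visit to $w\in\mathcal W$ *exits at $w$* if it is the first visit or selects a suboptimal action. Let $D_w(k)$ count the exits among the first $k$ visits, and put $Z_w=\sup_{k\ge1}D_w(k)/k^\rho$.

**Lemma 3.** *Under Assumption 1, the following hold uniformly over $w\in\mathcal W$.*

*(a) $D_w(k)\ge c_2k^\rho$ always, and $D_w(k)\le C_1k^\rho$ w.o.p. Moreover, $\|Z_w\|_q\le C_q$ for every $q\ge1$.*

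*(b) If Assumption 2 also holds, each suboptimal action satisfies $T_i(t)/t^\rho\to(c/\Delta(s_w,i))^{1/b}$ almost surely.*

*Proof.* The lower bound in (a) follows from Lemma 1 and $D_w(1)=1$.

Fix $\delta<\Delta_{\min}/2$. By Lemma 2, w.o.p. in $t$, all action averages with count at least $t^{\rho^2/2}$ are within $\delta$ of their limits. Let $i$ have gap $\Delta>0$. By Lemma 1, the time $\tau$ just before its last selection satisfies $\tau\ge c_1t^\rho-1$. By Lemma 1 again, all counts at time $\tau$ exceed $t^{\rho^2/2}$ for large $t$. Comparing indices gives

$$ct^a(T_i(t)-1)^{-b}\ge\Delta-2\delta. \tag{3}$$

This proves the upper bound in (a).

If $Z_w>z\ge C_1$, then $D_w(k)>zk^\rho$ for some $k$. Since $D_w(k)\le k$, this $k$ exceeds $z$. Summing the failure probabilities over $k>z$ shows that the tail of $Z_w$ decays faster than every power.

Under Assumption 2, (3) gives $T_{i^*}(t)=t-O(t^\rho)$. Compare indices just before the last selection of $i^*$, at a time $\tau=t-O(t^\rho)$. This gives

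$$c\tau^aT_i(t)^{-b}\le\Delta+2\delta+o(1).$$

Together with (3) and the Borel–Cantelli lemma, this proves (b) on letting $\delta\to0$. ∎

### B.2 Convergence

Suppose a visit follows $s_0,i_0,\dots,s_H$, collects rewards $r_d$, and ends with evaluation $e$. At terminal states set $e=V_0=0$. Define its *loss* and its *noise* by

$$g=\sum_{d<H}\gamma^d\Delta(s_d,i_d)+\gamma^H\big(V^*(s_H)-V_0(s_H)\big),$$

$$\zeta=\sum_{d<H}\gamma^d\big(r_d+\gamma V^*(s_{d+1})-Q^*(s_d,i_d)\big)+\gamma^H\big(e-V_0(s_H)\big).$$

Then $0\le g\le L^2$ and $|\zeta|\le L^2$. The noise has mean zero given all earlier visits. By telescoping, the return equals $V^*(s_0)-g+\zeta$.

Let $G_w(k)$ be the total loss of the first $k$ visits to $w$, discounted from $w$. At the root we omit the subscript. With $M_n=\sum_{t\le n}\zeta_t$,

$$n\big(V^*(s_0)-\bar X_n\big)=G(n)-M_n,\qquad R_n=\mathbb EG(n). \tag{4}$$

The same identity holds at every node.

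**Coupling.** Let $\ell_t$ be the depth at which simulation $t$ exits. Set $\ell_t=\infty$ if it reaches a terminal state without exiting. Let the trajectory $\omega_t$ copy simulation $t$ until its exit, and then continue optimally with fresh randomness.

The decision to exit at a node precedes the sampling of its transition. Hence the $\omega_t$ are independent trajectories of the optimal policy. The number $\tilde N_w$ of $\omega_1,\dots,\omega_n$ that pass through $w$ is $\operatorname{Bin}(n,P_w)$, and $N_w\le\tilde N_w$. Put

$$U=\sum_{t\le n}\gamma^{\ell_t}=\sum_{w\in\mathcal W}\gamma^{|w|}D_w(N_w).$$

**Comparison of $G(n)$ and $U$.** Since $g_t\le L^2\gamma^{\ell_t}$, we have $G(n)\le L^2U$.

Let $S_w$ count the suboptimal selections at $w$. Then $G(n)\ge\Delta_{\min}\sum_w\gamma^{|w|}S_w$, and $D_w(N_w)=S_w+\mathbf 1\{N_w\ge1\}$.

If a node of $\mathcal W$ at depth at least two has been visited, its parent has been visited twice. Its grandparent has therefore selected $i^*$ twice, and so has tried every action. Each grandparent has at most $K^2$ grandchildren in $\mathcal W$. Thus

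$$U\le1+K+(1+K^2)\sum_w\gamma^{|w|}S_w.$$

For $n>K$ the root has made a suboptimal selection, and we obtain

$$\frac{\Delta_{\min}}{2+K+K^2}\,U\le G(n)\le L^2U. \tag{5}$$

**Upper bound.** We have $\mathbb ED_w(N_w)\le nP_w$. Hölder's inequality also gives

$$\mathbb ED_w(N_w)\le\mathbb E[Z_w\tilde N_w^\rho]\le\|Z_w\|_{1/(1-\rho)}(nP_w)^\rho.$$

By Lemma 3, $\mathbb EU\le C\Phi(n)$.

**Lower bound.** The difference $\tilde N_w-N_w$ counts trajectories through $w$ whose simulation exited above $w$. Hence

$$\sum_w\gamma^{|w|}(\tilde N_w-N_w)\le\sum_{t\le n}\sum_{d>\ell_t}\gamma^d\le LU.$$

The counts are integers, so $\tilde N_w^\rho\le N_w^\rho+(\tilde N_w-N_w)$. Lemma 3(a) now gives

$$\sum_w\gamma^{|w|}\tilde N_w^\rho\le(c_2^{-1}+L)\,U.$$

Let $x=nP_w$ and $N'\sim\operatorname{Bin}(n-1,P_w)$. Size-biasing and Jensen's inequality give

$$\mathbb E\tilde N_w^\rho=x\,\mathbb E(1+N')^{\rho-1}\ge x(1+x)^{\rho-1}\ge\psi(x)/2.$$

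So $\mathbb EU\ge\Phi(n)/C$. With (4) and (5), this proves part 1.

### B.3 Concentration

For real $x\ge0$, write $G_w(x)=G_w(\lfloor x\rfloor)$. Let $v$ range over the children of $w$ in $\mathcal W$, put $p_v=P_v/P_w$, and define

$$E_w(x)=G_w(x)-\gamma\sum_vG_v(xp_v).$$

This vanishes for $x<1$. For $x\ge1$, consider the first $\lfloor x\rfloor$ visits to $w$. Let $F_w(x)$ be the loss of those that exit at $w$, and let $n_v(x)$ be the number that continue to $v$. Then

$$E_w(x)=F_w(x)+\gamma\sum_v\big[G_v(n_v(x))-G_v(xp_v)\big]. \tag{6}$$

We have $0\le F_w(x)\le L^2Z_wx^\rho$. The count $n_v(x)$ differs by at most $Z_wx^\rho$ from the number of occurrences of $v$ among the first $\lfloor x\rfloor$ outcomes of $i^*$. That number is binomial, so

$$\big\|n_v(x)-\lfloor xp_v\rfloor\big\|_q\le C_qx^\eta. \tag{7}$$

The increments of $G_v$ are at most $L^2$. Therefore $\|E_w(x)\|_q\le C_qx^\eta$ for all $x\ge0$.

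Iterating the definition of $E_w$ gives

$$G(n)=\sum_{d\ge0}\gamma^d\sum_{w\in\mathcal W,\ |w|=d}E_w(nP_w), \tag{8}$$

because the remainder at depth $d$ is at most $\gamma^dL^2n$.

The arguments $nP_w$ are deterministic, so terms at the same depth are independent. For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum_jW_j\|_q\le C_q(\sum_j\|W_j\|_q^2)^{1/2}$. Since $\sum_{|w|=d}P_w^{2\eta}\le1$, the centered contribution of depth $d$ in (8) has $q$-norm at most $C_q\gamma^dn^\eta$.

Summing over $d$ gives $\|G(n)-\mathbb EG(n)\|_q\le C_qn^\eta$. Azuma's inequality gives $\|M_n\|_q\le C_q\sqrt n$. Equation (4) and Markov's inequality with $q=\max\{2,\xi\}$ prove part 2.

### B.4 Normal Limit

Let $\rho\le1/2$, and let $Y_t$ be the return of $\omega_t$. The telescoping expansions of $Y_t-V^*(s_0)$ and $\zeta_t$ agree before depth $\ell_t$. Their difference is a martingale difference bounded by $2L^2\gamma^{\ell_t}$. Hence

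$$\mathbb E\Big(M_n-\sum_{t\le n}\big(Y_t-V^*(s_0)\big)\Big)^2\le4L^4\,\mathbb EU=o(n).$$

By the classical central limit theorem, $M_n/\sqrt n\Rightarrow\mathcal N(0,\operatorname{Var}Y)$. It remains to show that $\|G(n)-\mathbb EG(n)\|_2=o(\sqrt n)$.

Each layer of (8) is finite and contributes at most $C\gamma^d\sqrt n$ to this norm. Also, $E_w(x)/\sqrt x$ has bounded fourth moment. It therefore suffices to prove, for each fixed $w$, that $E_w(x)/\sqrt x$ converges in probability to a constant. We treat the two terms of (6).

*The exit term.* Lemma 2 and (4) give $G_u(k)/k\to0$ almost surely at every node $u$. So the first $k$ uses of a suboptimal action have total loss $k(\Delta(s_w,i)+o(1))$. By Lemma 3(b), $F_w(x)/x^\rho$ converges almost surely to a constant. Since $\rho\le1/2$, so does $F_w(x)/\sqrt x$.

*The child terms.* Fix $v$ and an integer $d$. Let $\Gamma(k)$ count those of the first $k$ visits to $v$ that exit fewer than $d$ levels below $v$.

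By Lemma 3, the strong law and induction on depth, each fixed descendant $u\in\mathcal W$ receives $(P_u/P_v+o(1))k$ of these visits, almost surely. Lemma 3(b) then shows that $\Gamma(k)/\sqrt k$ has a finite limit. As $n_v(x)/x\to p_v$,

$$|\Gamma(n_v(x))-\Gamma(\lfloor xp_v\rfloor)|=o(\sqrt x)\quad\text{almost surely}.$$

A visit not counted by $\Gamma$ loses at most $L^2\gamma^d$. Thus

$$|G_v(n_v(x))-G_v(xp_v)|\le L^2\gamma^d\,\big|n_v(x)-\lfloor xp_v\rfloor\big|+o(\sqrt x).$$

Use (7) and let $d\to\infty$. The left side is $o(\sqrt x)$ in probability, which proves part 3. ∎

## Appendix C: Proof of Theorem 2

For $z\in[\rho,1]$ we have $\psi(x)\le x^z$. If also $z>\sigma$, then

$$n^\rho\le\Phi(n)\le n^z\sum_{d\ge0}\big(A(z)^d\mathbf 1\big)_{s_0}=O(n^z). \tag{9}$$

This settles the case $\sigma<\rho$ and gives the general upper bound.

Suppose that $\sigma>0$ and that $A(1)$ is irreducible. By continuity, $\operatorname{spr}A(\sigma)=1$. Let $h$ be a positive right Perron vector. The numbers $A(\sigma)_{ss'}h(s')/h(s)$ define a Markov chain on $\mathcal S^*$. Its law $\mathbb Q$ gives a random infinite path $w_0,w_1,\dots$ in $\mathcal W$ with

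$$\gamma^{|w|}P_w^\sigma=\mathbb Q(w_{|w|}=w)\,h(s_0)/h(s_w).$$

Consequently

$$\Phi(n)\asymp n^\sigma\,\mathbb E_{\mathbb Q}\sum_{d\ge0}f(nP_{w_d}),\qquad f(x)=\min\{x^{1-\sigma},x^{\rho-\sigma}\}. \tag{10}$$

Each step multiplies $P_{w_d}$ by at least the smallest positive transition probability $p_{\min}$. Moreover, every $|\mathcal S^*|$ consecutive steps multiply it by at most a fixed number below one. Otherwise there would be a cycle of probability-one transitions. By irreducibility this cycle would be the whole chain, and $\operatorname{spr}A(\sigma)$ would equal $\gamma$.

If $\sigma>\rho$, the sum in (10) therefore has two geometric tails and a term of size at least $p_{\min}$. It is of order one on every path. If $\sigma=\rho$, it has order $\log n$ terms equal to one, followed by a geometric tail. With Theorem 1, this proves the irreducible case.

For the general lower bound, define

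$$\Psi(x)=\sum_{w\in\mathcal W:\ P_w\le1/x}\gamma^{|w|}P_w.$$

In the irreducible case, apply the same change of measure and keep only the first $d$ with $P_{w_d}\le1/x$. This gives, for large $x$,

$$\Psi(x)\ge c_3x^{-\theta}\qquad(\sigma>0). \tag{11}$$

In the reducible case, some irreducible block of $A(\sigma)$ has spectral radius one. Fix a node whose state lies in that block, and sum only over its continuations inside the block. This again gives (11). Since $\Phi(n)\ge n\Psi(n)$, the general exponent follows from (9) and (11).

Finally, if $\theta<1-\eta$, then $R_n/n^\eta$ grows like a positive power of $n$. Theorem 1(2) with large $\xi$ and the Borel–Cantelli lemma give the almost sure statement. ∎

## Appendix D: Proof of Theorem 3

All members of $\mathcal C$ have the same $\Phi$, and the constants in Theorem 1 are uniform. So MCTS has expected error $O(\Phi(n)/n+n^{-1/2})$ throughout $\mathcal C$. With (9), this proves the upper bound.

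**A hard subfamily.** Take the nodes of $\mathcal W$ as states, each with two actions $+$ and $-$. Both move from $w$ to a child $v$ with probability $P_v/P_w$ and terminate with the remaining probability. Independently, action $\pm$ pays a Bernoulli reward with mean $1/2\pm x_w$, where $1/8\le|x_w|\le1/4$. These MDPs belong to $\mathcal C$, and

$$V^*(s_0)=\sum_w\gamma^{|w|}P_w\big(1/2+|x_w|\big).$$

Reveal to the planner $n$ independent complete paths, together with an independent $\operatorname{Bernoulli}(1/2+x_w)$ bit for each occurrence of $w$. Any episodic planner can be simulated from these data: action $+$ receives the bit and action $-$ its complement.

**The bound $n^{-1/2}$.** Change only the root parameter, from $1/4$ to $1/4-1/(8\sqrt n)$. The value changes by $1/(8\sqrt n)$, while the Kullback–Leibler divergence of the new data law from the old is at most $1/12$. Pinsker's inequality and the two-point testing bound give minimax error $\Omega(n^{-1/2})$.

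**The bound $n^{-\theta}$.** Let $\theta<1/2$. Fix $\epsilon>0$ and an integer $k>1/\epsilon$. Choose $k+1$ points in each of $[1/8,1/4]$ and $[-1/4,-1/8]$. No polynomial of degree at most $k$ equals $|x|$ on all these points, since it would have to equal both $x$ and $-x$.

Some signed measure on these points therefore annihilates all such polynomials but not $|x|$. Its normalized negative and positive parts give probability measures $\nu_0,\nu_1$ with the same first $k$ moments. After relabeling if necessary,

$$\delta=\int|x|\,d\nu_1-\int|x|\,d\nu_0>0.$$

Call $w$ *rare* if $P_w\le p_n=n^{-1-\epsilon}$. Under prior $j\in\{0,1\}$, draw the parameters of rare nodes independently from $\nu_j$, and set all others to $1/4$.

The paths have the same law under both priors. Given the paths, the law of at most $k$ bits at a node depends only on the first $k$ moments of its parameter. So the total variation distance between the data laws is at most the probability that some rare node lies on more than $k$ paths. It suffices to consider rare nodes with no rare proper ancestor, whose probabilities sum to at most one. Summing over these bounds the distance by

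$$\sum_w(nP_w)^{k+1}\le n(np_n)^k=n^{1-\epsilon k}\to0.$$

Put $\Psi_n=\Psi(1/p_n)$. The prior means of $V^*(s_0)$ differ by $\delta\Psi_n$. Each prior variance is at most $p_n\Psi_n$, which is $o(\Psi_n^2)$ by (11). Thus the value lies within $\delta\Psi_n/8$ of its prior mean with probability $1-o(1)$.

On that event, an estimate with error at most $\delta\Psi_n/4$ identifies the prior. Under one of the priors, the error must therefore exceed $\delta\Psi_n/4$ with probability at least $1/2-o(1)$. By (11), the minimax error is $\Omega(n^{-(1+\epsilon)\theta})$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## Appendix E: Proof of Theorem 4

Now $\mathcal W$ contains the nodes reached through any twins, and constants may depend on the MDP. Lemmas 1, 2 and 3(a) and identity (4) remain valid. For $z\in(0,1)$ and a node with state $s\in\mathcal S^*$, put

$$\Sigma_s(t)=\sum_{i\text{ optimal}}\big(T_i(t)/t\big)^z.$$

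**Lemma 4.** *Let $\phi_s>0$ and $A_\phi=\operatorname{diag}(\phi_s)A(z)$. The following hold from every initial state in $\mathcal S^*$ and for every $\epsilon\in(0,1)$.*

*(a) Suppose $z\ge\rho$ and $\operatorname{spr}A_\phi<1$. If $\Sigma_s(t)\le\phi_s+\delta$ w.o.p. for all $s$ and $\delta>0$, then $G(n)=O(n^{z+\epsilon})$ w.o.p.*

*(b) Suppose $\operatorname{spr}A_\phi>1$. If $\Sigma_s(t)\ge\phi_s-\delta$ w.o.p. for all $s$ and $\delta>0$, then $G(n)=\Omega(n^{z-\epsilon})$ w.o.p.*

*Proof.* Let $h$ be a positive right Perron vector of $A_\phi$, and put

$$J_w=\gamma^{|w|}N_w^zh(s_w),\qquad d_n=\lceil\log n/\log(1/\gamma)\rceil.$$

Call $w\in\mathcal W$ *heavy* if $N_w\ge n^\epsilon$ and $|w|<d_n$. The heavy nodes form a subtree containing the root. Its *boundary* consists of the non-heavy children in $\mathcal W$ of heavy nodes.

There are polynomially many nodes of depth below $d_n$. So, w.o.p., the following hold at every heavy node:

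- the assumed bound on $\Sigma_s$;
- the bound $D_w(N_w)\le C_1N_w^\rho$;
- each child under twin $i$ has a count within $N_w^{2/3}$ of $T_i\,p(s'\mid s_w,i)$.

Taking $\delta$ small, every heavy node then satisfies $\sum_vJ_v\le\kappa J_w$ for a fixed $\kappa<1$ in case (a), and $\sum_vJ_v\ge J_w$ in case (b). The sums run over its children in $\mathcal W$, of which there are at most $K^2$.

In case (a), summing over layers gives $\sum_{\text{heavy}}J_w=O(n^z)$. Since $\rho\le z$, exits at heavy nodes lose $O(n^z)$ in total. Any other simulation with positive loss reaches a boundary node $v$ and loses at most $L^2\gamma^{|v|}$. Boundary nodes at depth $d_n$ contribute at most $L^2\gamma^{d_n}n\le L^2$. The remaining ones have fewer than $n^\epsilon$ visits each, and contribute at most

$$L^2K^2n^\epsilon\sum_{\text{heavy}}\gamma^{|w|}=O(n^{z+\epsilon}).$$

In case (b), the sum of $J_v$ over the boundary is at least $h(s_0)n^z$. Nodes at depth $d_n$ contribute $O(1)$, and the others contribute $O(n^\epsilon\sum_{\text{heavy}}\gamma^{|w|})$. Hence $\sum_{\text{heavy}}\gamma^{|w|}=\Omega(n^{z-\epsilon})$. Every heavy node has tried a suboptimal action, so $G(n)\ge\Delta_{\min}\sum_{\text{heavy}}\gamma^{|w|}$. ∎

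**The general bounds.** By concavity and Lemma 3(a), w.o.p.,

$$1-\delta\le\Sigma_s(t)\le m_s^{1-z}.$$

Put $\sigma'=1-\theta'$. If $\sigma>0$, some entry of the irreducible matrix $A(z)$ strictly decreases in $z$. Hence $\operatorname{spr}A(z)>1$ for $z<\sigma$. The same argument applies to $\operatorname{diag}(m_s^{1-z})A(z)$ and $\sigma'$. Lemma 4, together with Lemma 1 at the root, gives, for every $\epsilon>0$, w.o.p.,

$$n^{\max\{\sigma,\rho\}-\epsilon}\le G(n)\le n^{\max\{\sigma',\rho\}+\epsilon}. \tag{12}$$

Since $0\le G(n)\le L^2n$, these bounds pass to $R_n=\mathbb EG(n)$.

The loss of $k$ uses of a twin is $\gamma$ times the sum of the losses of its children. By irreducibility it has a non-terminal child, and each such child receives order $k$ visits w.o.p. Put $\mu=\min\{\theta',1-\eta\}$. Equations (4) and (12) and Azuma's inequality show that every twin satisfies, w.o.p.,

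$$|V^*(s)-\bar X_{i,k}|\le k^{-\mu+\epsilon}. \tag{13}$$

If $\theta<1-\eta$, then $\mu=\theta'$ and, in addition, w.o.p.,

$$V^*(s)-\bar X_{i,k}\ge k^{-\theta-\epsilon}. \tag{14}$$

**Splitting.** Choose $\epsilon$ with $\mu'=\mu-\epsilon>b-a$. W.o.p., the most selected action $j$ at time $t$ is a twin. Let $\tau\ge t/(2K)$ be the time just before its last selection. Suppose another twin then had count $k\le(1-\delta)T_j(\tau)$.

By Lemma 1, we may apply (13) to both counts. Comparing indices gives

$$c\big(1-(1-\delta)^b\big)\tau^ak^{-b}\le2k^{-\mu'}.$$

Thus $\tau^a=O(\tau^{\max\{0,b-\mu'\}})$, which is false for large $t$.

So, for every $\delta>0$, w.o.p. all twins have count at least $(1-\delta)(T_j(t)-1)$. Their frequencies tend to $1/m_s$ almost surely. Lemma 4(b) with $\phi_s=m_s^{1-z}$ then replaces $\sigma$ by $\sigma'$ in the lower bound of (12).

**Commitment.** The hypothesis allows us to choose $x$ with

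$$\frac a{b-\theta}<x<\frac{\theta'}\theta\le1.$$

Put $k=\lceil t^x\rceil$. Suppose two twins $i,j$ both have at least $k$ selections at time $t$, and let $\tau_0$ be the first time this holds. Let $I(\tau)$ be the smaller of their two indices at time $\tau$. We claim that, for $\tau\ge\tau_0$,

$$I(\tau+1)\le I(\tau)+B_{\tau+1,k}-B_{\tau,k}. \tag{15}$$

Indeed, one of the two twins attains $I(\tau)$ and is not selected next, because a twin with the smaller index can be selected only when the indices are equal. The average and count of that twin stay fixed, and its count is at least $k$. This proves (15).

At time $\tau_0$ one twin has count exactly $k$. Sum (15) and apply (14). For small $\epsilon$, w.o.p.,

$$I(t)\le V^*(s)-k^{-\theta-\epsilon}+B_{t,k}\le V^*(s)-\tfrac12k^{-\theta-\epsilon},$$

where the last step uses $a-xb<-x\theta$. On the other hand, (13) gives

$$I(t)\ge V^*(s)-\min\{T_i(t),T_j(t)\}^{-\theta'+\epsilon}.$$

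Therefore $\min\{T_i(t),T_j(t)\}=O(t^{x(\theta+\epsilon)/(\theta'-\epsilon)})$, and this exponent is below one for small $\epsilon$.

Hence there is a $\delta>0$ such that, w.o.p., all actions except the leading twin have $O(t^{1-\delta})$ selections. By the Borel–Cantelli lemma this holds almost surely for all large $t$, so the leader eventually stops changing. Lemma 4(a) with $\phi_s=1$ then replaces $\sigma'$ by $\sigma$ in the upper bound of (12). ∎

## Appendix F: Proof of Corollary 5

Let $e_k$ be $\gamma V^*(s_0)$ minus the average of the first $k$ risky returns. This sequence does not depend on $\varepsilon$. By Theorem 2, there are constants $c_4,c_5>0$ such that, almost surely for all large $k$,

$$c_4k^{-\theta}\le e_k\le c_5k^{-\theta}.$$

Every count used below has a deterministic lower bound tending to infinity, either by its definition or by Lemma 1. So these inequalities apply with probability tending to one. Let $T$ be the final count of the risky action.

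*Suppose the risky action leads.* Then $T>(c_4/\varepsilon)^{1/\theta}$. It was therefore selected when its count was $k=\lfloor(c_4/(2\varepsilon))^{1/\theta}\rfloor$. This requires $n\ge k$ and $B_{n,k}\ge e_k-\varepsilon\ge\varepsilon$. Together these give $n=\Omega(n_\varepsilon)$, which proves the first claim.

*Suppose it does not lead, although $n/n_\varepsilon\to\infty$.* Then $T\le(c_5/\varepsilon)^{1/\theta}=o(n)$. Just before the last safe selection, at a time $\tau\ge n/2$, the risky count is some $k\le T$. The safe bonus is then at most $B_{\tau,k}/2$. Comparing indices gives $B_{\tau,k}/2\le c_5k^{-\theta}$. Hence $n^a=O(k^{b-\theta})=O(n_\varepsilon^a)$, a contradiction. ∎

## Appendix G: Numerical Details

Number the FrozenLake cells $0,\dots,15$ by rows. The holes are $5,7,11,12$, and the goal is $15$. Each action excludes one direction and chooses uniformly among the other three. For $\gamma=0.99$, the optimal values and successors are as follows. They can be checked against the Bellman equation.

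| State | $V^*$ | Successors | State | $V^*$ | Successors |
|---|---|---|---|---|---|
| 0 | 0.5420 | 0, 0, 4 | 8 | 0.5918 | 4, 8, 9 |
| 1 | 0.4988 | 0, 1, 2 | 9 | 0.6431 | 8, 10, 13 |
| 2 | 0.4707 | 1, 2, 3 | 10 | 0.6152 | 6, 9, 14 |
| 3 | 0.4569 | 2, 3, 3 | 13 | 0.7417 | 9, 13, 14 |
| 4 | 0.5585 | 0, 4, 8 | 14 | 0.8628 | 13, 14, goal |
| 6 | 0.3583 | 2, 10, hole | | | |

A repeated successor is a single child with probability $2/3$. The chain on these eleven states is irreducible, and only state 6 has two twins. Solving the two spectral equations numerically gives $\theta\approx0.0372$ and $\theta'\approx0.0369$. For the standard bonus,

$$a\theta\approx0.0093<0.0171\approx(b-\theta)\theta',$$

so the commitment case of Theorem 4 applies.
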